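# On Tight Lower Bounds for SGD with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth, strongly convex average of $n$ convex components. With decaying step sizes, $K$ epochs of without-replacement SGD reach squared error $O(1/(nK^2))$, and $O(1/(nK)^2+1/(nK^3))$ if the Hessian is Lipschitz. The matching lower bounds assume a constant step size, so they leave open whether a better step size rule gives a better rate, or even linear convergence.

We construct two convex functions on the plane for which no $T$ gradient steps reach squared error below $c/T^2$. The order is arbitrary, and the step sizes may be negative, unbounded and chosen with full knowledge of the problem. For nonnegative step sizes and condition number $\kappa$, we prove the lower bound $\Omega(\min\{1/(nK),\kappa/(nK^2)\})$ in the same generality. This is tight in $n$, $K$ and $\kappa$ up to logarithmic factors.

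## 1 Introduction

To minimize a finite sum $F=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, stochastic gradient descent (SGD) iterates
$$x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,T.\tag{1.1}$$
The user chooses the order $(i_t)$ and the step sizes $(\eta_t)$. A common order is random reshuffling (RR), which makes $K=T/n$ passes through the components, each in a fresh random permutation.

The rates of RR on strongly convex costs are well studied. Building on [11, 12], Ahn and Sra [1] used step sizes that vary over time to obtain $O(1/(nK^2))$ for all $K\ge1$, and $O(1/(nK)^2+1/(nK^3))$ when $F$ is quadratic. Li [8] extended the second rate to costs with a Lipschitz Hessian. These rates agree with the lower bounds of [12, 14], which were later refined in $\kappa$ and extended to other permutations [4, 13, 15].

This agreement does not show that the rates are optimal for (1.1), for two reasons.

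- The lower bounds assume a constant step size, so they do not apply to the schedule of [1] itself. Ahn, Yun and Sra [2, Section 7] ask for lower bounds with varying step sizes.
- Many rules choose $\eta_t$ from the data, such as line search, Polyak steps, AdaGrad-norm and clipping. Rajput, Lee and Papailiopoulos [13, Appendix A.1] identify dependence on the iterate and the permutation as the obstacle to proving lower bounds.

We address both points by bounding the error of every sequence of the form (1.1).

| Result | Rate | Order | Step sizes |
|---|---|---|---|
| *Smooth strongly convex costs* | | | |
| Upper bound [1] | $O\big(\frac1{nK^2}\big)$ | RR | decaying |
| Upper bound [10] | $\tilde O\big(\frac{\kappa}{nK^2}\big)$ | RR | constant |
| Lower bound [4] | $\Omega\big(\frac{\kappa}{nK^2}\big)$ | RR | constant |
| Lower bound [4] | $\Omega\big(\frac{\kappa}{(nK)^2}\big)$ | any permutations | constant |
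| **Theorem 2** | $\Omega\big(\min\{\frac1{nK},\frac{\kappa}{nK^2}\}\big)$ | **any** | **any nonnegative** |
| *Costs with a Lipschitz Hessian* | | | |
| Upper bound [1, 8] | $O\big(\frac1{(nK)^2}+\frac1{nK^3}\big)$ | RR | decaying |
| Lower bound [14] | $\Omega\big(\frac1{(nK)^2}+\frac1{nK^3}\big)$ | RR | constant |
| **Theorem 1** | $\Omega\big(\frac{\min\{n,\kappa\}}{(nK)^2}\big)$ | **any** | **any real** |

*Table 1. Rates for the squared distance in units of $\sigma^2/\mu^2$, or the cost gap in units of $\sigma^2/\mu$; see Section 1.3. Our bounds hold for both. Entries without $\kappa$ treat it as a constant, and conditions on $K$ are omitted.*

### 1.1 Summary of our main results

Theorem 1 gives one two-dimensional problem on which every run of (1.1) has squared error $\Omega(1/T^2)$ at every time $T$. Nothing is assumed about the order or the step sizes. Thus the exponent of $K$ in [1] cannot be improved by any choice of them. For Lipschitz Hessians and $K\ge n$, the dependence on $n$ is optimal as well.

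The proof is geometric. We place the minimizer on the boundary of a convex region, and design the components so that no gradient line through an outside point enters the region. The iterates can then approach the minimizer only by following a curved boundary with straight steps. A backward analogue of Chung's lemma (Lemma 1) turns this into a rate.

Theorem 2 shows that, for nonnegative step sizes, no rule and no order improves the known dependence on $n$, $K$ or $\kappa$ by more than logarithmic factors. Theorem 3 shows that a polynomial lower bound for all real step sizes persists when every component is quadratic. We do not claim that its exponent is sharp.

### 1.2 Other related work

Unusual step sizes do change rates in other settings. Long steps accelerate gradient descent [3], and negative steps make gradient descent-ascent converge [17]. Well-chosen permutations give SGD linear convergence in one dimension, though with a constant step size they do not do so in general [13]. The recent lower bounds of Liu [9] also assume a constant step size. Oracle lower bounds cannot answer our question, because gradient descent converges linearly using the same oracle.

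Our constructions use some known ideas. One-sided quadratics that turn fluctuations into bias come from [12]. A dimension growing with $n$ is used against arbitrary permutations in [13]. The drift of Euler steps away from a convex invariant curve is classical in numerical integration [7], and SGD is studied as a numerical integrator in [16].

### 1.3 Problem setup and notation

An *instance* with parameters $(n,L,\mu,\sigma)$ consists of convex $L$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^d$ and a point $x_0$. We require that $F$ be $\mu$-strongly convex, and that its minimizer $x^*$ satisfy
$$\|\nabla f_i(x^*)\|\le\sigma\ \text{ for all } i,\qquad \|x_0-x^*\|\le\sigma/\mu.$$
We write $\kappa=L/\mu$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$.

**Definition 1.** A *trajectory* is any sequence (1.1) with $i_t\in\{1,\dots,n\}$ and $\eta_t\in\mathbb R$. It is *nonnegative* if every $\eta_t\ge0$.

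A bound for all trajectories holds for every realization of every rule for choosing $(i_t,\eta_t)$. Since zero steps are allowed, it also holds for the best of the first $T$ iterates. It does not cover momentum, mini-batches, coordinatewise step sizes or averages of iterates.

## 2 Preliminaries: existing upper bounds and two reductions

The following results serve only as benchmarks.

**Proposition 1.** For suitable constant step sizes, the following hold.

1. RR satisfies $\mathbb E\|x_T-x^*\|^2=\tilde O\big(\kappa\sigma^2/(\mu^2nK^2)\big)$ when $K\gtrsim\kappa\log T$ [10].
2. With-replacement SGD satisfies $\mathbb E\|x_T-x^*\|^2=\tilde O\big(\sigma^2/(\mu^2T)\big)$ when $T\gtrsim\kappa\log T$ [6].
3. If $\nabla^2F$ is Lipschitz, RR satisfies $\mathbb E\|x_T-x^*\|^2=\tilde O(T^{-2}+n^2T^{-3})$ when $K\ge128\kappa^2\log T$, with the other parameters treated as constants [8, Corollary 3.5].

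Multiplying a component by a positive number does not change the set of trajectories, or the set of nonnegative ones. This gives two reductions.

**Rescaling.** For $p,q>0$, replace $f_i(x)$ by $pq^2f_i(x/q)$ and $x_0$ by $qx_0$. This multiplies $L$ and $\mu$ by $p$, $\sigma$ by $pq$, and trajectories by $q$. It preserves $\kappa$ and $\mu\|x_T-x^*\|/\sigma$. Hence we may use any convenient values of $\mu$ and $\sigma$.

**Duplication.** Suppose an instance has components $\varphi_1,\dots,\varphi_N$ with $N\le n$. Split $\{1,\dots,n\}$ into $N$ groups of sizes $n_j\ge n/(2N)$, and set $f_i=\frac{n}{Nn_j}\varphi_j$ on group $j$. The cost and the trajectories are unchanged, while $L$ and $\sigma$ at most double.

## 3 Limitations of the previous approach

The usual lower bound argument divides the possible values of one step size into ranges. It analyzes a recursion with fixed coefficients on each range, often for a one-dimensional function, and combines the examples. A varying schedule can move between these ranges, using a later step to cancel the error of an earlier one.

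Step sizes that depend on the instance cause a more serious difficulty. In one dimension, any nonzero component gradient reaches $x^*$ in a single step. In dimension $d$, the equation $x_T=x^*$ imposes $d$ constraints on $T$ free parameters, so one might expect a solution once $T$ is moderately large. A lower bound in fixed dimension must rule out such solutions for every $T$.

## 4 An illustrative failed attempt using a parabola

Consider the vector fields $V_\epsilon(u,v)=(u+\epsilon,\ 2v+\epsilon u)$. The average of $V_1$ and $V_{-1}$ is the gradient of $u^2/2+v^2$, which is minimized at the origin. Put $w=u^2-2v$. Expanding the step $(u',v')=(u,v)-\eta V_\epsilon(u,v)$ gives
$$w'=(1-2\eta)\,w+(u'-u)^2.\tag{4.1}$$
The last term is nonnegative for either field and either sign of $\eta$. If all step sizes are at most $1/2$, the iterates cannot leave $\{w\ge0\}$. Moreover, covering a unit horizontal distance in $T$ steps makes these terms sum to at least $1/T$.

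This is the mechanism we want, but the example has two defects. The fields $V_{\pm1}$ are not gradients. Also, if $w>(u+\epsilon)^2$, a long step makes $w'$ negative, and this can cancel the later errors. We need gradients of convex functions for which the entire line of possible next iterates stays on one side of the curve.

## 5 A backward Chung-type lemma and tight lower bounds

Chung's lemma [5] and its variant in [1] iterate a progress bound forward in time. We have no control over the early iterates, so we iterate backward from the last one.

**Lemma 1.** Let $r,\varepsilon,\beta,B>0$ and $U=[-r,r]\times[0,\varepsilon]$. Let $(u_t,w_t)_{t=0}^T$ satisfy $w_t\ge0$ for all $t$ and $(u_0,w_0)\notin U$. Suppose that
$$w_{t-1}\le w_t+Bw_t^2-\beta(u_t-u_{t-1})^2\quad\text{whenever } t\ge1\text{ and }(u_t,w_t)\in U.\tag{5.1}$$
Then $|u_T|>r/2$ or $w_T\ge c/(T+1)$, where $c=\min\{\varepsilon/2,\ 1/(4B),\ \beta r^2/8\}$.

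*Proof.* See Section 6.1. ∎

### 5.1 Tight lower bound for real step sizes

The next lemma is our main construction. It repairs both defects of Section 4.

**Lemma 2.** There exist a convex function $H:\mathbb R\to\mathbb R$ with $H(0)=0$ and $|H'|\le1/2$, convex functions $f_+,f_-$ on $\mathbb R^2$ with bounded Lipschitz Hessians, and constants $\varepsilon,\beta,B>0$ with the following properties. Write $w(u,v)=H(u)-v$ and $\mathcal D=\{w\ge0\}$.

1. The average $\frac12(f_++f_-)$ is strongly convex on $\mathbb R^2$, and $\nabla f_\pm(0)=(\pm2,0)$.
2. If $x=(u,v)\in\mathcal D$ and $\eta\in\mathbb R$, then $x'=(u',v')=x-\eta\nabla f_\pm(x)$ lies in $\mathcal D$.
3. If moreover $|u'|\le1$ and $w(x')\le\varepsilon$, then $w(x)\le w(x')+Bw(x')^2-\beta(u'-u)^2$.

*Proof.* See Section 6.2. ∎

**Theorem 1 (Real step sizes).** There are absolute constants $c,\kappa_0>0$ such that the following holds for all parameters with $n\ge2$ and $\kappa\ge\kappa_0$.

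(a) There is an instance on $\mathbb R^2$ on which every trajectory satisfies
$$\|x_T-x^*\|^2\ge\frac{c\,\sigma^2}{\mu^2T^2}\qquad\text{for all }T\ge1.$$

(b) There is an instance of dimension at most $n$ on which every trajectory satisfies
$$\|x_T-x^*\|^2\ge\frac{c\,\sigma^2\min\{n,\kappa\}}{\mu^2T^2}\qquad\text{for all }T\ge n.$$

In both instances the components have Lipschitz Hessians, with a constant bounded in terms of $L,\mu,\sigma$ alone.

*Proof.* Take $f_\pm$ from Lemma 2. Let both be $L_0$-smooth and let their average be $\mu_0$-strongly convex, with $\mu_0\le1$. The minimizer is $0$.

Start at $x_0=(2,0)\in\mathcal D$. By properties 2 and 3, every trajectory $x_t=(u_t,v_t)$ satisfies the hypotheses of Lemma 1 with $r=1$ and $w_t=w(x_t)$. Since $w(x)\le2\|x\|$, there is an absolute constant $c_0>0$ with
$$\|x_T\|\ge\frac{c_0}{T+1}\qquad\text{for all }T\ge0.\tag{5.2}$$
Duplication and rescaling give (a), with $\kappa_0=2L_0/\mu_0$.

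For (b), let $m=\min\{\lfloor n/2\rfloor,\lfloor\kappa/\kappa_0\rfloor\}$. On $(\mathbb R^2)^m$, use the $2m$ components $x\mapsto f_\pm(x^{(j)})$ and start each block at $(2,0)$. After duplication, this is an instance with parameters $(n,2L_0,\mu_0/m,4)$. Its condition number is $m\kappa_0\le\kappa$.

If block $j$ receives $T_j$ steps, then (5.2) and Jensen's inequality give, for $T\ge n$,
$$\|x_T\|^2\ge\sum_{j=1}^m\frac{c_0^2}{(T_j+1)^2}\ge\frac{c_0^2m^3}{(T+m)^2}\ge\frac{c_0^2m^3}{4T^2}.$$
Here $\sigma^2/\mu^2=16m^2/\mu_0^2$, and $m$ is at least a constant multiple of $\min\{n,\kappa\}$. This proves (b). ∎

By Proposition 1(3), RR attains this dependence on $n$ and $K$ up to logarithms when $K\ge n$. With bounded iterates, decaying step sizes remove the logarithms [8, Corollary 5.9].

### 5.2 Tight lower bound for nonnegative step sizes

Without a Lipschitz Hessian, fluctuations within an epoch can be converted into bias. The next lemma shows that no order and no nonnegative step sizes can suppress these fluctuations. Let $g_i=e_i-\frac1N\mathbf 1\in\mathbb R^N$, where $e_1,\dots,e_N$ is the standard basis.

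**Lemma 3.** Suppose that $z_t=z_{t-1}-\eta_t(g_{i_t}+\xi_t)$ for $1\le t\le T$, where $\eta_t\ge0$ and $\|\xi_t\|\le\Lambda\|z_{t-1}\|$. Put $I=\sum_t\eta_t\|z_{t-1}\|$. For every $\delta>0$ and every integer $1\le m\le\min\{N/2,T\}$,
$$\sum_{t=1}^T\eta_t\le\frac{2I}{\delta}+\frac{14T\delta}{\sqrt m}+2\sqrt m\,\Lambda I+2\|z_T\|.$$

*Proof.* See Section 6.3. ∎

**Theorem 2 (Nonnegative step sizes).** There is an absolute constant $c>0$ with the following property. For all parameters with $n\ge2$ and $\kappa\ge48$, there is an instance of dimension at most $n+3$ on which every nonnegative trajectory satisfies
$$\|x_T-x^*\|^2\ge\frac{c\,\sigma^2}{\mu^2}\min\Big\{\frac1T,\ \frac{\kappa n}{T^2}\Big\}\qquad\text{for all }T\ge\kappa.$$

*Proof.* **The instance.** Let $N=2\lfloor n/2\rfloor$ and $\lambda=\kappa/48\ge1$. Let $\Pi$ be the projection onto the cone $\{(s,\zeta)\in\mathbb R\times\mathbb R^N:s\ge\|\zeta\|\}$, and put $P=\frac12\|\Pi(\cdot)\|^2$. Then $P$ is convex and $1$-smooth, with gradient $\Pi$. Explicitly,
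$$P(s,\zeta)=\begin{cases}0,&s\le-\|\zeta\|,\\ \frac14(s+\|\zeta\|)^2,&|s|\le\|\zeta\|,\\ \frac12(s^2+\|\zeta\|^2),&s\ge\|\zeta\|.\end{cases}$$
Therefore
$$\partial_sP=\max\{0,\ s,\ (s+\|\zeta\|)/2\},\qquad\|\nabla_\zeta P\|\le\|\zeta\|.\tag{5.3}$$
For $x=(a,b,y,z)\in\mathbb R^3\times\mathbb R^N$ and $1\le i\le N$, define
$$f_i(x)=P(a,\sqrt\lambda z)+P(b,\sqrt\lambda z)+\frac\lambda2\|z\|^2+\langle g_i,z\rangle+\begin{cases}\frac18a_-^2+\frac12y_+^2+y,& i\text{ odd},\\[2pt] \frac18b_-^2+\frac12y_-^2-y,& i\text{ even}.\end{cases}$$
Start at $x_0=(0,0,1,0)$. Each $f_i$ is convex and $3\lambda$-smooth, with $\|\nabla f_i(0)\|\le\sqrt2$. The average is
$$\Psi(a,\sqrt\lambda z)+\Psi(b,\sqrt\lambda z)+\tfrac14y^2,\qquad\text{where }\ \Psi(s,\zeta)=P(s,\zeta)+\tfrac1{16}s_-^2+\tfrac14\|\zeta\|^2.$$

We check that $\nabla^2\Psi\succeq\frac18\mathrm{Id}$ almost everywhere. This is immediate if $s<0$ or $s>\|\zeta\|$. If $0<s<\|\zeta\|$, the second derivative in direction $(p,q)$ is at least
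$$\tfrac12\big(p+\langle q,\zeta/\|\zeta\|\rangle\big)^2+\tfrac12\|q\|^2\ge\tfrac18p^2+\tfrac13\|q\|^2.$$
Since $\nabla\Psi$ is Lipschitz, the cost is $\frac18$-strongly convex, with minimizer $0$. After duplication, the parameters are $(n,6\lambda,\frac18,2\sqrt2)$, so the condition number is $\kappa$.

Fix a nonnegative trajectory. We may assume $\|x_T\|\le1/32$, since otherwise the bound holds.

**Long steps.** Suppose $\eta_t\ge1$ and $i_t$ is odd. Whatever the previous iterate was,
$$y_t=y_{t-1}-\eta_t\big((y_{t-1})_++1\big)\le-1,\qquad b_t\le b_{t-1}-\eta_t(b_{t-1})_+\le0.$$
For even $i_t$ we similarly get $y_t\ge1$ and $a_t\le0$.

Let $\tau\le T$ be the last time with $\eta_\tau\ge1$, or $0$ if there is none. Then $|y_\tau|\ge1$, and one of $a_\tau,b_\tau$ is nonpositive. The two cases are treated identically, so assume $a_\tau\le0$.

**The final window.** For $t>\tau$ we have $1+|y_t|\ge(1-\eta_t)(1+|y_{t-1}|)$. Hence
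$$\tfrac32\ge1+|y_T|\ge2\Big(1-\sum_{t>\tau}\eta_t\Big),$$
so these step sizes sum to at least $1/4$. Each is less than $1$, so some $t_0\ge\tau$ satisfies $\frac14\le\sum_{t>t_0}\eta_t\le\frac54$. Put $I=\sum_{t>t_0}\eta_t\|z_{t-1}\|$.

By (5.3) and induction, $A_t=-a_t$ is nonnegative for $t\ge\tau$, and for $t>\tau$,
$$A_t\ge\big(1-\tfrac34\eta_t\big)A_{t-1}+\tfrac12\eta_t\sqrt\lambda\,\|z_{t-1}\|.$$
Since $1-\frac34\eta\ge4^{-\eta}$ on $[0,1]$, we obtain
$$A_T\ge\tfrac12\,4^{-5/4}\sqrt\lambda\,I\ge\sqrt\lambda\,I/12.\tag{5.4}$$

Pad the window with zero steps so that it has length $T$. By (5.3), Lemma 3 applies with $\Lambda=3\lambda$. Choose
$$m=\min\{N/2,\lfloor T/\lambda\rfloor\},\qquad\delta=\frac{\sqrt m}{112\,T}.$$
Then $6\lambda\sqrt m\le6T/\sqrt m\le1/\delta$. The lemma gives $\frac14\le\frac{3I}\delta+\frac18+\frac1{16}$, that is, $I\ge\delta/48$. By (5.4), $\|x_T\|^2$ is at least a constant multiple of
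$$\frac{\lambda m}{T^2}\ge\frac12\min\Big\{\frac{\lambda N}{T^2},\ \frac1T\Big\}.$$
Rescaling completes the proof. ∎

For $T=nK$, this matches the better of Proposition 1(1) and 1(2), up to logarithms, once $T\gtrsim\kappa\log T$. For fixed $\kappa$, it is the rate $1/(nK^2)$ of [1, Theorem 1].

### 5.3 Lower bound for quadratic components

The components in Lemma 2 are not quadratic. For quadratic components, we can recover (4.1) by differentiating with respect to a parameter of the instance, at a polynomial loss.

**Theorem 3 (Quadratic components).** There is an absolute constant $c>0$ such that the following holds for $n\ge3$, $\kappa\ge9$ and $T\ge1$.

(a) For every fixed sequence of $T$ indices and real step sizes, some instance on $\mathbb R^2$ with quadratic components has $\|x_T-x^*\|^2\ge c\sigma^2/(\mu^2T^4)$.

(b) There is an instance of dimension $6(T+1)^2$ with quadratic components on which every trajectory has $\|x_T-x^*\|^2\ge c\sigma^2/(\mu^2T^6)$.

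The proof is in Appendix A.

## 6 Proofs of the lemmas

### 6.1 Proof of Lemma 1

Suppose that $|u_T|\le r/2$ and $w_T<c/(T+1)$. We show by downward induction on $t$ that
$$w_t+\beta\sum_{j=t+1}^T(u_j-u_{j-1})^2\le w_T+4B(T-t)w_T^2.\tag{6.1}$$
This is clear for $t=T$.

The right side of (6.1) is at most $2w_T$. So (6.1) at time $t$ gives $w_t\le2w_T\le\varepsilon$. By Cauchy–Schwarz, it also gives $|u_t-u_T|^2\le2Tw_T/\beta\le r^2/4$. Thus $(u_t,w_t)\in U$. If $t\ge1$, then (5.1) and $Bw_t^2\le4Bw_T^2$ give (6.1) at time $t-1$.

At $t=0$ we obtain $(u_0,w_0)\in U$, a contradiction. ∎

### 6.2 Proof of Lemma 2

The function $f_+$ will be a sum of two convex functions, and $f_-$ will be its mirror image. The first summand governs the steps near the origin. The second supplies strong convexity far away. We choose the curve to fit the second summand, and then fit the first summand to the curve.

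**Step 1: the curve.** Set
$$e=(\cos20^\circ,\sin20^\circ),\qquad\vartheta_0=-\arcsin(2\sin20^\circ)\approx-43^\circ,$$
$$o=-(\cos\vartheta_0,\sin\vartheta_0)\approx(-0.73,\,0.68).$$
Let $\vartheta=\vartheta(x)$ be the polar angle of $x-o$, so that $\vartheta(0)=\vartheta_0$. With $p\times q=p_1q_2-p_2q_1$, define
$$\phi(x)=\langle e,x-o\rangle+\tfrac12\|x-o\|,\qquad\zeta(x)=(x-o)\times e=\|x-o\|\sin(20^\circ-\vartheta).$$
The function $\phi$ is convex, and it is positive exactly when $-100^\circ<\vartheta<140^\circ$. Its gradient
$$\nabla\phi=e+\tfrac12(\cos\vartheta,\sin\vartheta)$$
depends only on $\vartheta$ and has first coordinate in $[0.4,1.5]$. The angle $\alpha(\vartheta)$ of this gradient satisfies
$$\alpha'(\vartheta)=\frac{\cos(\vartheta-20^\circ)+\frac12}{2\|\nabla\phi\|^2}.$$
Hence, as $\vartheta$ goes from $-100^\circ$ to $20^\circ$, $\alpha$ increases strictly from $-10^\circ$ to $20^\circ$. The choice of $\vartheta_0$ gives $\alpha(\vartheta_0)=0$.

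Let $\gamma(t)$, $t\ge0$, solve $\dot\gamma=\nabla\phi(\gamma)$ with $\gamma(0)=0$. Along $\gamma$,
$$\dot\zeta=\frac{\zeta}{2\|\gamma-o\|},\qquad\dot\vartheta=\frac{\sin(20^\circ-\vartheta)}{\|\gamma-o\|}.$$
In particular $\|\gamma-o\|\ge\zeta(\gamma)\ge\zeta(0)>0$, so the solution exists for all $t\ge0$. Since $\|\gamma(t)-o\|\le1+2t$, we have $\int_0^\infty dt/\|\gamma-o\|=\infty$. Therefore $\zeta\uparrow\infty$ and $\vartheta\uparrow20^\circ$ along $\gamma$.

It follows that $\gamma$ traces the graph of a function $H$ on $[0,\infty)$ with
$$H(0)=H'(0)=0,\qquad H''>0,\qquad H'(u)\uparrow\tan20^\circ<\tfrac12.$$
We have $H'(u)=\tan\alpha(\vartheta(u,H(u)))$. The function $\tan\alpha(\vartheta(\cdot))$ is smooth away from $o$ and homogeneous of degree zero about $o$. Its derivatives are therefore bounded along $\gamma$, and so are $H''$ and $H'''$.

Extend $H$ evenly to $\mathbb R$. Then $H$ is $C^2$, and $H''$ is positive, bounded and Lipschitz. The complement of $\mathcal D$ is open and convex. It contains $o$, because $H(o_1)\le|o_1|/2<o_2$.

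**Step 2: the first summand.** The map $s\mapsto s+H(s)$ is a bijection of $\mathbb R$ with derivative in $[\frac12,\frac32]$. Define $\psi$, up to a constant, and $Q$ by
$$\psi'(s+H(s))=\frac{1+H'(s)}{1-H'(s)},\qquad Q(u,v)=u-v+\psi(u+v).$$
Then
$$\psi''(s+H(s))=\frac{2H''(s)}{(1-H'(s))^2(1+H'(s))},$$
so $\psi''$ is positive, bounded and Lipschitz. In particular $Q$ is convex.

Every point has a unique representation
$$x=(s,H(s))+\rho\,(1,-1).\tag{6.2}$$
Here $w(x)=H(s+\rho)-H(s)+\rho$ has the sign of $\rho$. Also,
$$\nabla Q(x)=\frac{2}{1-H'(s)}\,\big(1,H'(s)\big).$$
Put $D(y,s)=H(y)-H(s)-H'(s)(y-s)\ge0$. On the line $x+\mathbb R\nabla Q(x)$, the value of $w$ at abscissa $y$ is
$$W_x(y)=D(y,s)+(1+H'(s))\,\rho.\tag{6.3}$$
For $x\in\mathcal D$ this is nonnegative, so the whole line lies in $\mathcal D$.

**Step 3: the gradient lines of $\phi$.** We claim that for all sufficiently large $R$:

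> $(*)$ If $x\in\mathcal D$ and $\phi(x)>R$, then the line $\ell=x+\mathbb R\nabla\phi(x)$ lies in $\mathcal D$, and $w\ge1$ on $\ell\cap\{|u|\le1\}$.

First suppose that $x\in\mathcal D$, $\phi(x)>0$ and $\zeta(x)>Z$, for a constant $Z\ge6$ fixed below. Then $-100^\circ<\vartheta(x)<20^\circ$, so the slope $k$ of $\ell$ lies in $(-\tan10^\circ,\tan20^\circ)$.

Since $(x-o)\times\nabla\phi(x)=\zeta(x)$, the line passes below $o$ at vertical distance $\zeta(x)/\partial_u\phi(x)\ge Z/2$. Its height at abscissa $y$ is therefore at most
$$1-Z/2+|k|\,(|y|+1).\tag{6.4}$$
For $|y|\le1$ this is at most $-1$, so $w\ge1$ there. To see that $\ell\subset\mathcal D$, consider two cases.

- If $\vartheta(x)<\vartheta_0$, then $|k|\le\tan10^\circ$. The function $H(y)-|y|\tan10^\circ$ is bounded below. We fix $Z$ so large that (6.4) is at most $H(y)$ for all $y$ and all such $k$.
- If $\vartheta(x)\ge\vartheta_0$, the ray from $o$ through $x$ meets $\gamma$ at a point $p$. The segment $[o,p)$ lies outside $\mathcal D$, so $x-o=\theta(p-o)$ with $\theta\ge1$. Since $\nabla\phi(x)=\nabla\phi(p)$, the line $\ell$ is the tangent to the graph at $p$, dilated about $o$ by the factor $\theta$. The point $o$ lies above this tangent, so $\ell$ lies on or below it. By convexity of $H$, $\ell\subset\mathcal D$.

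It remains to show that $E=\{x\in\mathcal D:\phi(x)>0,\ \zeta(x)\le Z\}$ is bounded, since then any $R\ge\sup_E\phi$ works.

Suppose a sequence in $E$ tends to infinity with limiting direction $\vartheta$. The conditions $v\le|u|\tan20^\circ$ and $\phi>0$ force $\vartheta\in[-100^\circ,20^\circ]$. The condition $\zeta\le Z$ then forces $\vartheta=20^\circ$, so $u\to+\infty$. But $\zeta$ is decreasing in $v$, so $\zeta(u,v)\ge\zeta(u,H(u))\to\infty$ by Step 1. This contradiction proves $(*)$.

**Step 4: the components and property 1.** Fix $R$ so that $(*)$ holds and $\phi\le R$ on $\{\|x\|\le5\}$. Let $\chi$ be a smooth convex function with $\chi=0$ on $(-\infty,0]$ and $\chi''=1$ on $[1,\infty)$. Define
$$f_+=Q+\chi(\phi-R),\qquad f_-(u,v)=f_+(-u,v).$$
The second summand vanishes near $o$ and near $0$, so $\nabla f_\pm(0)=(\pm2,0)$. Away from $o$, with $\hat x=(x-o)/\|x-o\|$, its Hessian is
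$$\chi''(\phi-R)\,\nabla\phi\,\nabla\phi^\top+\frac{\chi'(\phi-R)}{2\|x-o\|}\,(\mathrm{Id}-\hat x\hat x^\top).\tag{6.5}$$
This matrix is positive semidefinite. It is bounded and has bounded derivatives, because $\chi'$ grows linearly and $\chi'',\chi'''$ are bounded. Hence $f_\pm$ are convex, with bounded Lipschitz Hessians.

The Hessian of $Q$ is a positive multiple of $(1,1)(1,1)^\top$. That of its mirror image is a positive multiple of $(-1,1)(-1,1)^\top$. So $\nabla^2(f_++f_-)$ is positive definite everywhere, and uniformly so on compact sets.

On the half-plane $u\ge0$ we have $|\vartheta|<90^\circ$, and hence
$$\langle\nabla\phi,\hat x\rangle=\frac{\phi(x)}{\|x-o\|}\ge\cos110^\circ+\tfrac12>0.15.$$
For large $\|x\|$ in this half-plane, $\chi''(\phi-R)=1$ and the second coefficient in (6.5) is at least $0.05$. The determinant of (6.5) is then at least $0.05\cdot0.15^2$, and its trace is bounded. So it is uniformly positive definite there. The mirror image covers the half-plane $u\le0$. This proves property 1.

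**Step 5: properties 2 and 3.** By symmetry it suffices to treat $f_+$. Let $x\in\mathcal D$.

If $\phi(x)\le R$, the gradient line of $f_+$ through $x$ is that of $Q$. Otherwise $\nabla f_+(x)$ is a nonnegative combination of $\nabla Q(x)$ and $\nabla\phi(x)$, both of which have positive first coordinates. At each abscissa, the gradient line of $f_+$ then lies between those of $Q$ and $\phi$. Both lie in $\mathcal D$, by (6.3) and $(*)$. This proves property 2.

For property 3, put
$$h_0=\min_{[-2,2]}H'',\qquad h_1=\sup H'',\qquad\varepsilon=\tfrac14\min\{1,h_0\}.$$
Suppose $|u'|\le1$ and $w(x')\le\varepsilon$. If $\phi(x)>R$, the gradient line of $\phi$ has $w\ge1$ at abscissa $u'$. So in either case $W_x(u')\le w(x')\le\varepsilon$.

By (6.3), this gives $\rho\le2w(x')\le1$ and $D(u',s)\le h_0/4$. If $|s-u'|>1$, then
$$D(u',s)=\int_s^{u'}H''(y)(u'-y)\,dy\ge h_0/2,$$
which is impossible. Thus $|s|\le2$, and (6.2) gives $\|x\|\le5$.

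Consequently $\nabla f_+(x)=\nabla Q(x)$, and (6.3) applies to both $x$ and $x'$. Using $u=s+\rho$ and $(u'-s)^2\ge\frac12(u'-u)^2-\rho^2$, we get
$$\begin{aligned}w(x)-w(x')&=D(s+\rho,s)-D(u',s)\\&\le\frac{h_1}2\rho^2-\frac{h_0}2(u'-s)^2\\&\le4h_1\,w(x')^2-\frac{h_0}4(u'-u)^2.\end{aligned}$$
This is property 3, with $B=4h_1$ and $\beta=h_0/4$. ∎

### 6.3 Proof of Lemma 3

For $p\le q$, let $S_{p,q}$ and $I_{p,q}$ be the sums of $\eta_t$ and of $\eta_t\|z_{t-1}\|$ over $p<t\le q$. Summing the recursion gives
$$\Big\|\sum_{p<t\le q}\eta_tg_{i_t}\Big\|\le\|z_p\|+\|z_q\|+\Lambda I_{p,q}.\tag{6.6}$$
Call a time $p<T$ *good* if $\|z_p\|\le\delta$, and call step $t$ good if time $t-1$ is good. The remaining, *bad*, steps have total size at most $I/\delta$.

Divide $\{0,\dots,T-1\}$ into at most $2T/m$ blocks of at most $m$ consecutive times. Consider a block that contains a good time, and let $p\le q$ be its first and last good times. Let $q'$ be the next good time after $q$, or $T$ if there is none. The good steps starting in this block have total size at most $S_{p,q}+\eta_{q+1}$. We bound these two terms separately.

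The steps in $(p,q]$ use at most $m$ indices. Let $\theta_i$ be the total size of those that use index $i$. By Cauchy–Schwarz,
$$\Big\|\sum_{p<t\le q}\eta_tg_{i_t}\Big\|^2=\sum_i\theta_i^2-\frac{S_{p,q}^2}{N}\ge\frac{S_{p,q}^2}{2m}.$$
So (6.6) gives $S_{p,q}\le\sqrt{2m}\,(2\delta+\Lambda I_{p,q})$.

Next, coordinate $i_{q+1}$ of $\sum_{q<t\le q'}\eta_tg_{i_t}$ is at least
$$\eta_{q+1}-\frac{S_{q,q'}}N\ge\frac12\big(\eta_{q+1}-S_{q+1,q'}\big).$$
So (6.6) gives
$$\eta_{q+1}\le S_{q+1,q'}+2\big(\delta+\|z_{q'}\|+\Lambda I_{q,q'}\big).$$

All steps counted in $S_{q+1,q'}$ are bad. The intervals $(p,q']$ of different blocks are disjoint, and $\|z_{q'}\|\le\delta$ except possibly for the one block with $q'=T$. Summing over blocks, the good steps have total size at most
$$\frac I\delta+\frac{2T}{m}\big(2\sqrt{2m}+4\big)\delta+2\sqrt m\,\Lambda I+2\|z_T\|.$$
The second term is at most $14T\delta/\sqrt m$. Adding the bad steps proves the lemma. ∎

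## 7 Conclusion

For smooth strongly convex finite sums, no choice of step sizes and order improves the worst-case rate $1/K^2$ of SGD, even in the plane. With nonnegative step sizes, the known dependence on $n$ and $\kappa$ is also optimal up to logarithms. A faster worst-case rate therefore requires changing the update (1.1) or its output, for example by storing gradients.

Two gaps remain. Without a Lipschitz Hessian, our bound for real step sizes is $\min\{n,\kappa\}/T^2$, while the upper bound is $\kappa n/T^2$. So we have not excluded that negative steps improve the dependence on $n$ or $\kappa$ in that class. For quadratic components and unrestricted step sizes, we have shown that the optimal rate is polynomial but have not determined its exponent.

## A Details for quadratic components

**A family of instances.** For $j\in\{1,2,3\}$, $\nu\in[0,1]$ and $|\delta|\le1/2$, define three components
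$$f_i(u,v)=\nu_i\Big[\tfrac12u^2+v^2+\epsilon_i\,u\,(1+\delta v)\Big].$$
Here $(\nu_j,\epsilon_j)=(\nu,1)$, and the other two pairs $(\nu_i,\epsilon_i)$ are $(1,1)$ and $(1,-1-\nu)$. Start at $x_0=(1,0)$.

The components are convex and $3$-smooth. Since $\sum_i\nu_i\epsilon_i=0$, their average is $\frac{2+\nu}{3}(\frac12u^2+v^2)$. After duplication, the parameters are $(n,6,\frac23,4)$. The duplication weights do not depend on $(j,\nu,\delta)$, so it suffices to treat $n=3$.

**Proof of Theorem 3(a).** Fix the indices and step sizes, and let $M$ be the maximum of $\|x_T\|$ over the family. We show that $M\ge c/T^2$.

Let $\tau$ be the last time with $\eta_\tau\ge1/2$, and choose $j=i_\tau$ and $\nu=1/(2\eta_\tau)$. If there is no such time, choose $\tau=0$ and $j=\nu=1$. Put $\tilde\eta_t=\eta_t\nu_{i_t}$, so that $\tilde\eta_t<1/2$ for $t>\tau$.

Let $u_t$ be the first coordinate of $x_t$ at $\delta=0$. Let $\dot v_t$ be the derivative in $\delta$ of the second coordinate at $\delta=0$. Differentiating (1.1) shows that $(u_t,\dot v_t)$ takes steps of size $\tilde\eta_t$ along the fields $V_{\epsilon_{i_t}}$ of Section 4. By (4.1), $w_t=u_t^2-2\dot v_t$ satisfies
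$$w_t=(1-2\tilde\eta_t)w_{t-1}+\Delta_t^2,\qquad\Delta_t=u_t-u_{t-1}=-\tilde\eta_t(u_{t-1}+\epsilon_{i_t}).$$

Let $U=[-\frac14,\frac14]\times[0,2^{-10}]$. If $\tau\ge1$, then $\tilde\eta_\tau=1/2$, so $w_\tau=\Delta_\tau^2=(u_\tau+1)^2$. If $\tau=0$, then $w_\tau=1$. In both cases $(u_\tau,w_\tau)\notin U$, and $w_t\ge0$ for all $t\ge\tau$.

Suppose $t>\tau$ and $(u_t,w_t)\in U$. Then $|\Delta_t|\le\sqrt{w_t}\le1/32$. Since every $|\epsilon_i|\ge1$, we get $|u_{t-1}+\epsilon_{i_t}|\ge1/2$, and so $|\tilde\eta_t|\le2|\Delta_t|\le1/16$. It follows that $w_{t-1}\le2w_t$, and
$$w_{t-1}=w_t+2\tilde\eta_tw_{t-1}-\Delta_t^2\le w_t+8|\Delta_t|w_t-\Delta_t^2\le w_t+32w_t^2-\tfrac12\Delta_t^2.$$
Lemma 1, started at time $\tau$, gives $|u_T|>1/8$ or $w_T\ge c'/(T+1)$ for an absolute constant $c'$.

The coordinates of $x_T$ are polynomials of degree at most $T$ in $\delta$. Bernstein's inequality states that such a polynomial $p$ satisfies $|p'(0)|\le2T\max_{|\delta|\le1/2}|p(\delta)|$. Hence $w_T\le M^2+4TM$. In either case $M\ge c/T^2$. ∎

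**Proof of Theorem 3(b).** A polynomial $p$ of degree at most $T$ on an interval satisfies
$$\max|p|^2\le2\sum_\omega p(\omega)^2,\tag{A.1}$$
where $\omega$ runs over the $T+1$ Chebyshev nodes of the interval. Indeed, if $p$ has Chebyshev coefficients $c_k$, then $\max|p|^2\le(T+1)\sum_kc_k^2$. Discrete orthogonality gives $\sum_\omega p(\omega)^2\ge\frac{T+1}2\sum_kc_k^2$.

Take the $J=3(T+1)^2$ members of the family in which $\nu$ and $\delta$ are Chebyshev nodes. Denote their components by $f_i^{(l)}$, and put
$$f_i(x)=\frac1J\sum_{l=1}^Jf_i^{(l)}\big(\sqrt J\,x^{(l)}\big),\qquad x_0^{(l)}=\frac{(1,0)}{\sqrt J}.$$
This instance has the same parameters and dimension $2J$. Along any trajectory, $\sqrt J\,x_t^{(l)}$ is the trajectory of member $l$ with the same indices and step sizes.

For these fixed indices and step sizes, the final iterate in the family has degree at most $T$ in each of $\nu$ and $\delta$. Applying (A.1) in both variables gives $\|x_T\|^2\ge M^2/(4J)$. By part (a), this is at least a constant multiple of $T^{-6}$. ∎
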